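# The Span of Fusion Diagrams: A Max-Flow Min-Cut Theorem for Angular Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Rotation-equivariant neural networks and SU(2)-symmetric tensor networks are assembled from fusion diagrams, graphs whose vertices are Clebsch–Gordan products and whose edges carry spins. In practice the internal spins are truncated, and it has been unclear which equivariant maps the diagrams on a graph with loops can then span. In this paper, we show that the answer is governed by the cuts of the graph. A tensor in the span cannot send more angular momentum across a cut than the sum of the cutoffs on that cut. Conversely, on every graph, a tensor that passes this test lies in the span once each cutoff is raised by one. It lies in the original span if it passes with two units to spare on each cut. The increase by one cannot be removed in general. As consequences, we determine the least cutoff at which any given graph is complete to within one, and the optimal trade-off between loops and spin to within a constant factor. In particular, a single graph with $O(n)$ vertices and internal spins at most $\max(L,2)$ spans all equivariant couplings of $n$ features of integer spin at most $L$.

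## Introduction

Equivariant neural networks for molecules combine their features by Clebsch–Gordan (CG) products [1–3]. Every equivariant multilinear map is a linear combination of iterated products, and the completeness theorems of the field rest on this fact [1,4,5]. The constructions behind these theorems let the intermediate spins grow with the number of inputs. Implementations cap them at a small value.

Tensor networks offer more ways to fuse. In a spin network [6], CG products may be wired along any graph. Li et al. [1] brought these fusion diagrams into neural network design. They reported that the choice of internal spins matters greatly, and they asked which diagrams span larger spaces of equivariant maps (Section 1 of their supplement). A labelled diagram is a single vector, so we read the question as follows: given a graph and a cutoff on each edge, what do all the labelled diagrams span? For a tree the answer is classical, because the labellings form an orthogonal basis. Once there are loops, the labellings can be heavily linearly dependent.

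Cuts give an evident obstruction, and for abelian groups they give the only one. For U(1) this is Gale's theorem on flows [7], and zonotopal algebras provide an analogue for the additive group [8]. The closest algebraic result that we know is the surjectivity theorem of Eur, Fink and Larson for hyperplane arrangements [9].

For SU(2), the natural approach is to expand a tensor into valence bonds [10] and route each bond along a path. This is a multicommodity flow problem. Cuts decide it for planar graphs with terminals on the outer face [11], but in general it can require logarithmically more capacity than the cuts indicate [12]. The quantum max-flow problem [13] is a different question, about the rank of one unconstrained network across one bipartition.

In summary, we prove that taking linear combinations removes the gap between flows and cuts, up to an additive constant independent of the graph and the spins. The proof uses an integral formula from several complex variables and never constructs a routing. Complete proofs are in the supplementary material (SM).

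## Background

### Invariant tensors

Let $V_j$ be the irreducible representation of SU(2) of spin $j$. It is self-dual, so the inputs and the output of an equivariant multilinear map can be treated alike. We call them *legs*. For legs of spins $j_1,\dots,j_n$, let $\mathcal I$ be the space of invariant multilinear forms on $V_{j_1}\times\cdots\times V_{j_n}$.

Evaluation on $z_i^{2j_i}\in\mathrm{Sym}^{2j_i}\mathbb C^2$ identifies $\mathcal I$ with the invariant polynomials of degree $2j_i$ in spinors $z_i\in\mathbb C^2$. Put $[ik]=\det(z_i,z_k)$. By the first fundamental theorem of invariant theory, $\mathcal I$ is spanned by the *valence bond states* $[D]=\prod_{ik\in D}[ik]$, where $D$ is a multigraph with degrees $2j_i$. If the legs are placed on a circle, the non-crossing $D$ give a basis [10].

### Templates and their spans

A *template* $\Gamma$ is a finite connected graph $(\mathcal V,E)$ with each leg $i$ attached to a vertex $v(i)$. Parallel edges are allowed and self-edges are not. It has $|E|-|\mathcal V|+1$ *loops*. A *fusion diagram* on $\Gamma$ assigns a spin $k_e$ to each edge and an invariant tensor to each vertex, and contracts them to an element of $\mathcal I$. In a *trivalent* template, three edges or legs meet at every vertex, and the vertex tensors are CG coefficients.

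Fix cutoffs $K_e\in\{0,\frac12,1,\dots\}$ such that the cutoffs and leg spins at each vertex add up to an integer. Define
$$\operatorname{Span}(\Gamma,K)=\operatorname{span}\{\text{diagrams on }\Gamma\text{ with }k_e\in\{K_e,K_e-1,K_e-2,\dots\},\ k_e\ge0\}.$$

For SO(3), all spins are integers and the labels are simply $0\le k_e\le K_e$. In this case the results also hold over $\mathbb R$. They hold for O(3) when both parities are allowed on the edges, since the parities of the legs can be carried along a spanning tree.

## Methods

A *cut* is a nonempty proper subset $A\subset\mathcal V$. Write $\delta A$ for the set of edges leaving it, and $K(\delta A)$ for the sum of their cutoffs. Let SU(2) rotate only the legs attached to $A$. For $\psi\in\mathcal I$, let $\operatorname{spin}_A\psi$ be the largest spin occurring in $\psi$ under this action, with value $-\infty$ for $\psi=0$. We compare the span with the linear spaces
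$$\operatorname{Cut}_s(\Gamma,K)=\{\psi\in\mathcal I:\ \operatorname{spin}_A\psi\le K(\delta A)-s\ \text{ for every cut }A\}.$$

The comparison has three steps. First, we give each vertex a frame $g_v\in\mathrm{SL}(2,\mathbb C)$, so that $\psi$ becomes a function of the frames. It lies in the span if this function is a polynomial of degree $2K_e$ in the relative frame along each edge $e$. Second, an integral formula produces such a polynomial for any function that is square integrable against an explicit weight. Third, the cut condition implies square integrability, because finitely many points of hyperbolic space lie approximately on a tree, and each edge of that tree defines a cut.

## Results

### The max-flow min-cut theorem

**Theorem 1.** *For every template and all cutoffs as above,*
$$\operatorname{Cut}_2(\Gamma,K)\ \subseteq\ \operatorname{Span}(\Gamma,K)\ \subseteq\ \operatorname{Cut}_0(\Gamma,K)\ \subseteq\ \operatorname{Span}(\Gamma,K+1).$$

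The loss in the first inclusion is two units for the whole cut, however many edges it contains. Some loss is unavoidable in general, although none occurs for planar templates such as the ring in Figure 2 of the supplement to [1].

**Theorem 2.** *(a) For every integer $K\ge1$ there is a trivalent template with six legs of integer spin and uniform cutoff $K$ such that $\operatorname{Span}(\Gamma,K)\ne\operatorname{Cut}_0(\Gamma,K)$.*

*(b) If $\Gamma$ can be drawn in a disc without crossings, with its legs ending on the boundary, then $\operatorname{Span}(\Gamma,K)=\operatorname{Cut}_0(\Gamma,K)$ for all cutoffs.*

### Complete fusion blocks

Suppose that all spins are integers, $\mathcal I\neq0$ and $|\mathcal V|\ge2$. Let $K^*(\Gamma)$ be the least uniform integer cutoff for which $\operatorname{Span}(\Gamma,K)=\mathcal I$. Let $j(A)$ be the sum of the leg spins at $A$.

**Corollary 3.** *We have $\lceil\rho\rceil\le K^*(\Gamma)\le\lceil\rho\rceil+1$, where*
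$$\rho=\max_A\frac{\min\{j(A),\,j(\mathcal V\setminus A)\}}{|\delta A|}.$$

**Corollary 4.** *(a) For every $n$ there is a trivalent template with $n$ legs and $O(n)$ vertices that spans $\mathcal I$ at cutoff $\max(L,2)$, for every $L$ and all integer leg spins at most $L$.*

*(b) For $n\ge4$ legs of integer spin $L\ge1$, the least value of $K^*$ over trivalent templates with at most $b$ loops is $\Theta\big(L+nL/(b+1)\big)$, with absolute constants.*

By polarization, part (a) expresses every equivariant polynomial map of degree $d$, with input and output spins at most $L$, by diagrams on one template with $O(d)$ vertices and internal spins at most $\max(L,2)$.

| Trivalent template | Least complete cutoff $K^*$ |
|---|---|
| Any tree | at least $nL/3$ |
| Ring | $\lceil L\lfloor n/2\rfloor/2\rceil$ |
| Best with at most $b$ loops | $\Theta(L+nL/(b+1))$ |
| Rings wired along an expander | at most $\max(L,2)$ |

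**Table 1.** Cutoffs for $n\ge4$ legs of integer spin $L\ge1$.

### Valence bonds

**Corollary 5.** *Let a connected graph have nonnegative integer capacities $N_e$. Let $D$ be a multigraph on its vertices with $\deg_Dv+N(\delta v)$ even for all $v$. Suppose that at most $N(\delta A)$ bonds of $D$ cross each cut $A$. Then $[D]$ is a linear combination of states $[D']$ whose bonds can be routed along paths using each edge $e$ at most $N_e+2$ times.*

Routing $D$ itself can require the capacities to be multiplied by $\Omega(\log|\mathcal V|)$ [12].

## Discussion

We have shown that the topology of a fusion diagram affects its span, up to one unit of spin, only through its cuts. For spin systems, this says that an area law for angular momentum is necessary, and sufficient up to the same unit, for a singlet to be a superposition of spin networks with bounded edge spins.

These results concern expressivity. They do not bound the coefficients of the expansion, and contracting a diagram on an expander can be expensive. We have not determined whether $\operatorname{Cut}_2$ can be replaced by $\operatorname{Cut}_1$, or whether the lower value in Corollary 3 is always attained. The integral formula works for matrices of any size, but the reduction to cuts uses that SU(2) has rank one. We leave groups of higher rank for future work.

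# Supplementary Material

## 1 Fusion Diagrams as Polynomials

Let $G=\mathrm{SL}(2,\mathbb C)$, to which every $V_j$ extends. Put $N_e=2K_e$ and orient each edge $e=uv$ arbitrarily. Let $R$ be the ring of polynomial functions of $g=(g_v)\in G^{\mathcal V}$ that are unchanged when all $g_v$ are multiplied on the right by one element of $G$. It contains the entries of
$$x_e=g_ug_v^{-1}.$$
Recall that the entries of $y^{-1}$ are linear in those of $y\in G$.

**Definition 1.1.** Let $S(N)\subseteq R$ be the span of the monomials having degree exactly $N_e$ in the entries of $x_e$, for every $e$.

A function $f\in R$ *has the parity of $N$* if, for every $v$, replacing $g_v$ by $-g_v$ multiplies $f$ by $(-1)^{N(\delta v)}$.

Let $g\cdot y_A$ be obtained from $g$ by replacing $g_v$ with $g_vy$ for $v\in A$. Let $\deg_Af$ be the least $d$ such that, for every $g$, the function $y\mapsto f(g\cdot y_A)$ is a polynomial of degree at most $d$ in the entries of $y$. Right invariance gives $\deg_Af=\deg_{\mathcal V\setminus A}f$.

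For $\psi\in\mathcal I$ and $a=a_1\otimes\cdots\otimes a_n$, define an element of $R$ by
$$f_{\psi,a}(g)=\psi\big(g_{v(1)}^{-1}a_1,\dots,g_{v(n)}^{-1}a_n\big),$$
and extend linearly in $a$.

**Lemma 1.2.** *Each $f_{\psi,a}$ has the parity of $N$, and $\deg_Af_{\psi,a}\le2\operatorname{spin}_A\psi$. If $f_{\psi,a}\in S(N)$ for all $a$, then $\psi\in\operatorname{Span}(\Gamma,K)$.*

*Proof.* The parity statement is the integrality condition at each vertex. The function $y\mapsto f_{\psi,a}(g\cdot y_A)$ is a sum of matrix coefficients of spins at most $\operatorname{spin}_A\psi$, which gives the degree bound.

Let $\mathcal P_d$ be the space of homogeneous polynomials of degree $d$, restricted to $G$. These are the matrix coefficients of $(\mathbb C^2)^{\otimes d}$, so
$$\mathcal P_d=\bigoplus_{k=d/2,\,d/2-1,\dots}V_k^*\otimes V_k.$$
The group $G^{\mathcal V}$ acts on $T=\bigotimes_e\mathcal P_{N_e}$ through $x_e\mapsto t_ux_et_v^{-1}$, and on $R$ by left translation. Substituting $x_e=g_ug_v^{-1}$ is an equivariant surjection $T\to S(N)$.

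The map $a\mapsto f_{\psi,a}$ is also equivariant. By complete reducibility it lifts to an equivariant map $\Phi:\bigotimes_iV_{j_i}\to T$. Such a map is a sum of terms, each consisting of an allowed labelling $(k_e)$ and one invariant tensor per vertex. Evaluating at $x_e=1$ contracts these tensors along the edges. Since $\psi(a)=f_{\psi,a}(1)=\Phi(a)(1)$, the form $\psi$ is a sum of fusion diagrams. ∎

**Lemma 1.3.** *If $f$ has the parity of $N$ and is a polynomial of degree at most $N_e$ in each $x_e$, then $f\in S(N)$.*

*Proof.* Projecting onto the parity of $N$ keeps only monomials whose degrees $b_e$ satisfy $b(\delta v)\equiv N(\delta v)\pmod2$ for all $v$. For such a monomial, the edges with $N_e-b_e$ odd meet every vertex an even number of times. They therefore split into edge-disjoint cycles.

Around each cycle, $\frac12\operatorname{tr}\prod x_e^{\pm1}=1$, and this expression has degree one in each edge of the cycle. Multiply the monomial by these expressions, and then by powers of $\det x_e=1$, to reach degree exactly $N_e$. ∎

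## 2 Proof of the Max-Flow Min-Cut Theorem

In the language of Section 1, the main step is the following.

**Theorem 2.1.** *If $f\in R$ has the parity of $N$ and $\deg_Af\le N(\delta A)-4$ for every cut $A$, then $f\in S(N)$.*

We may assume $|\mathcal V|\ge2$ and $f\ne0$. Then $N(\delta A)\ge4$ for every cut. Fix a root $r\in\mathcal V$. Matrix norms are Frobenius norms.

### 2.1 An Integral Formula

Let $U$ be the set of tuples $h=(h_v)$ in $\mathrm{GL}(2,\mathbb C)$ with $h_r=1$. It is open in $\mathbb C^m$, where $m=4(|\mathcal V|-1)$. For $e=uv$, form the $4\times2$ matrix
$$P_e(h)=\begin{pmatrix}h_u\\h_v\end{pmatrix}.$$

**Proposition 2.2.** *Let $F$ be holomorphic on $U$, and suppose that, for Lebesgue measure,*
$$\int_U|F(h)|^2\prod_e\det\big(P_e(h)^*P_e(h)\big)^{-N_e}\,d\mathrm{vol}(h)<\infty.\tag{1}$$
*Then $F(h)\prod_v(\det h_v)^2$ is a linear combination of monomials having degree $N_e$ in the $2\times2$ minors of $P_e(h)$, for every $e$.*

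Extension from a subvariety by weighted integral formulas goes back to Berndtsson [14]. We use Andersson's formalism [15], with determinantal weights like those of [16]. The point specific to our problem is the choice of coordinates in Step 2. It makes the kernel a product of edge factors, each linear in the minors of its own edge.

*Proof.* **Step 1: compactification.** Sending $h$ to the column spaces of the $P_e(h)$ defines a map $\nu:U\to\mathrm{Gr}(2,4)^E$. These spaces record the matrices $h_uh_v^{-1}$. Since $\Gamma$ is connected, $\nu$ is an isomorphism onto a closed subvariety of the open set $\mathrm{GL}(2,\mathbb C)^E$, namely the tuples with trivial product around every cycle.

By Hironaka's theorem, the closure of $\nu(U)$ has a smooth projective resolution $Y$ that is an isomorphism over $\nu(U)$. Thus $U\subset Y$, the map $\nu$ extends to $Y$, and $\nu^{-1}(\nu(g))=\{g\}$ for $g\in U$.

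Let $\mathcal S_e\subset Y\times\mathbb C^4$ be the tautological plane bundle of the factor $e$, and let $\Pi_e$ be the orthogonal projection onto it. Put $\mathcal L=\bigotimes_e(\det\mathcal S_e)^{-N_e}$. The frames $P_e(h)$ trivialize $\mathcal L$ over $U$.

Write $dh$ for the standard holomorphic volume form on $\mathbb C^m$. Condition (1) says that the $\mathcal L$-valued $m$-form $\omega=F\,dh$ is square integrable. Square integrable holomorphic functions extend across proper analytic subsets, so $\omega$ is holomorphic on all of $Y$.

**Step 2: the weight.** Fix $g\in U$ and put $X_e=P_e(g)$. Set
$$\eta_v=1-h_vg_v^{-1}.$$
Then $\eta_r=0$, and the entries $\eta_1,\dots,\eta_m$ of the other $\eta_v$ are affine coordinates centred at $g$. They satisfy
$$dh=\pm\prod_v(\det g_v)^2\,d\eta.\tag{2}$$

Introduce symbols $\theta_1,\dots,\theta_m$ that anticommute with one another and with one-forms. Arrange them into matrices $\theta_v$ in the same way, with $\theta_r=0$. For $e=uv$, put $\theta_e=\operatorname{diag}(\theta_u,\theta_v)$ and $\eta_e=\operatorname{diag}(\eta_u,\eta_v)$. Then
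$$\eta_eX_e=X_e-P_e(h).\tag{3}$$

On $U$, let $\iota$ be the odd derivation that sends $\theta_i$ to $\eta_i$ and annihilates functions and forms. Since the $\eta_i$ are holomorphic, the odd derivation $\nabla=\iota-\bar\partial$ satisfies $\nabla^2=0$.

For any local holomorphic frame $P_e$ of $\mathcal S_e$, put $P_e^+=(P_e^*P_e)^{-1}P_e^*$ and
$$M_e=\big(P_e^+-(\bar\partial P_e^+)\,\theta_e\big)X_e,\qquad \Omega=\prod_e(\det M_e)^{N_e}.\tag{4}$$
The entries of $M_e$ are even, so they commute. A holomorphic change of frame $P_e\mapsto P_ec$ sends $M_e$ to $c^{-1}M_e$. Hence $\Omega$ is smooth on all of $Y$, with values in $\mathcal L^{-1}$.

On $U$, in the frames $P_e(h)$, equation (3) gives $M_e=1+\nabla(P_e^+\theta_eX_e)$. Therefore $\nabla\Omega=0$. The part $\Omega_0$ of $\Omega$ that contains no $\theta$ equals $1$ at $h=g$.

**Step 3: the integral is a polynomial.** Let $\alpha_g$ be the coefficient of $\theta_1\cdots\theta_m$ in $\Omega$. It is a smooth $\mathcal L^{-1}$-valued $(0,m)$-form, so we may define
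$$J(g)=\int_Y\omega\wedge\alpha_g.$$
The $2\times4$ matrix multiplying $X_e$ in (4) does not depend on $g$. By the Cauchy–Binet formula, $\det M_e$ is linear in the minors of $X_e$, with coefficients independent of $g$. These coefficients are smooth on the compact manifold $Y$. Thus $J(g)$ is a linear combination, with constant coefficients, of monomials of the required degrees.

**Step 4: the value of the integral.** Define
$$\sigma=\sum_i\sigma_i\theta_i=\frac{\sum_e\operatorname{tr}\big(X_e^*(1-\Pi_e)\theta_eX_e\big)}{\sum_e\|(1-\Pi_e)X_e\|^2}.$$
The denominator vanishes only on $\nu^{-1}(\nu(g))=\{g\}$, so $\sigma$ is smooth on $Y\setminus\{g\}$.

By (3) and $(1-\Pi_e)P_e=0$, we have $\iota\sigma=1$ on $U\setminus\{g\}$. There $\nabla\sigma=1-\bar\partial\sigma$, and
$$\kappa=\sum_{k=0}^{m-1}\sigma(\bar\partial\sigma)^k=\sigma\,(\nabla\sigma)^{-1}$$
satisfies $\nabla\kappa=1$. Consequently $\nabla(\kappa\Omega)=\Omega$.

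Let $\beta$ be the coefficient of $\theta_1\cdots\theta_m$ in $\kappa\Omega$. The operator $\iota$ lowers the degree in $\theta$, so comparing top coefficients gives $\alpha_g=\pm\bar\partial\beta$ on $U\setminus\{g\}$. Both sides are smooth on $Y\setminus\{g\}$, so the identity holds there too. Stokes' theorem yields
$$J(g)=\pm\lim_{\epsilon\to0}\int_{|\eta|=\epsilon}\omega\wedge\beta.$$

Near $g$, the denominator of $\sigma$ is comparable to $|\eta|^2$, because $\nu$ is an embedding there. The numerator is $O(|\eta|)$. Hence $\sigma(\bar\partial\sigma)^k=O(|\eta|^{-2k-1})$. The sphere has area $O(\epsilon^{2m-1})$, so only the term $\sigma(\bar\partial\sigma)^{m-1}\Omega_0$ contributes to the limit, and in it $\Omega_0$ may be replaced by $1$.

The Cauchy–Fantappiè formula [17] states that, if $\sum_i\sigma_i\eta_i=1$ near the sphere and $\xi=\sum_i\sigma_i\,d\eta_i$, then
$$\int_{|\eta|=\epsilon}F\,\xi\wedge(\bar\partial\xi)^{m-1}=\pm(2\pi i)^mF(g).$$
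Together with (2), this gives
$$J(g)=\pm(2\pi i)^mF(g)\prod_v(\det g_v)^2.$$
All signs depend only on ordering conventions and not on $g$. Step 3 now proves the proposition. ∎

### 2.2 Cuts Control Growth

Let $\mathbb H^3=G/\mathrm{SU}(2)$ be hyperbolic space of curvature $-1$, with base point $o$. For $s,s'\in G$, write $d(s,s')$ for the distance between $s^{-1}o$ and $s'^{-1}o$. Then
$$\|ss'^{-1}\|^2=2\cosh d(s,s').$$
The Haar measure of $\{\gamma:d(\gamma,1)\le t\}$ is $O(e^{2t})$, so
$$\int_Ge^{-3d(\gamma,1)}\,d\gamma<\infty.\tag{5}$$

We need a form of Gromov's tree approximation lemma [18], whose standard proof we recall.

**Lemma 2.3.** *Let $(p_v)_{v\in\mathcal V}$ be points of $\mathbb H^3$. There is a tree $\tau$ with leaf set $\mathcal V$ and trivalent inner nodes, and there are positions $p_w\in\mathbb H^3$ for the inner nodes, such that*
$$\sum_{a\text{ on the path from }u\text{ to }v}\ell_a\le\operatorname{dist}(p_u,p_v)+C\qquad(u,v\in\mathcal V).$$
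*Here $\ell_a$ is the distance between the ends of the tree edge $a$, and $C$ depends only on $|\mathcal V|$.*

*Proof.* Add the points one at a time, joining each by a geodesic segment to a nearest point $y$ of the current tree. We claim inductively that the path between any two points of the tree is longer than their distance by $O(1)$.

Let $x$ lie on the new segment and $z$ on the old tree. Then $y$ is also a nearest point of the old tree to $x$. Since triangles are thin, some $w\in[y,z]$ is within $O(1)$ of both $[x,y]$ and $[x,z]$. By the inductive claim and the stability of quasi-geodesics, $w$ is within $O(1)$ of the old tree.

Thus $\operatorname{dist}(x,w)\ge\operatorname{dist}(x,y)-O(1)$. As $w$ is close to $[x,y]$, this forces $\operatorname{dist}(w,y)=O(1)$. It follows that
$$\operatorname{dist}(x,y)+\operatorname{dist}(y,z)\le\operatorname{dist}(x,z)+O(1),$$
which proves the claim. Inserting edges of length zero gives the stated shape. ∎

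**Lemma 2.4.** *Let $f$ be as in Theorem 2.1, and put $\varepsilon=1/\sum_eN_e$. Then*
$$\Xi(s)=|f(s)|^2\exp\Big(-(1-\varepsilon)\sum_{e=uv}N_e\,d(s_u,s_v)\Big)$$
*is Haar integrable over the tuples $s\in G^{\mathcal V}$ with $s_r=1$.*

*Proof.* Constants may depend on $f$, $\Gamma$ and $N$, but not on $s$. Apply Lemma 2.3 to $p_v=s_v^{-1}o$. Only finitely many trees $\tau$ can occur. Root $\tau$ at $r$, and let $A_a$ be the set of leaves below the tree edge $a$. This set is a cut of $\Gamma$. Summing the inequality of Lemma 2.3 with weights $N_e$ gives
$$\sum_{e=uv}N_e\,d(s_u,s_v)\ge\sum_aN(\delta A_a)\,\ell_a-C.\tag{6}$$

For each inner node $w$, choose $s_w\in G$ with $s_w^{-1}o=p_w$. If $a$ joins a node $w$ to its parent $w'$, put $\gamma_a=s_ws_{w'}^{-1}$. Each $s_v$ is the product of the $\gamma_a$ along the path from $v$ to $r$. Hence $f(s)=f_\tau(\gamma)$ for a polynomial $f_\tau$ depending only on $f$ and $\tau$.

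Vary a single $\gamma_a$. For $v\notin A_a$, the matrix $s_v$ stays fixed. For $v\in A_a$ it has the form
$$s_v=b_v\gamma_ac=(b_vc)(c^{-1}\gamma_ac),$$
with $c$ independent of $v$. So $f_\tau$ has degree at most $\deg_{A_a}f$ in $\gamma_a$. This holds for each $a$, and therefore $f_\tau$ lies in the tensor product of the corresponding spaces of polynomials. Since $\|\gamma_a\|^2\le2e^{\ell_a}$, we obtain
$$|f(s)|^2\le C\exp\Big(\sum_a\big(N(\delta A_a)-4\big)\ell_a\Big).$$
Combining this with (6) and $\varepsilon N(\delta A_a)\le1$ gives
$$\Xi(s)\le C\exp\Big(-3\sum_a\ell_a\Big).$$

Now integrate over the inner nodes, defining
$$\Theta_\tau(s)=\int\exp\Big(-3\sum_{ww'\in\tau}d(s_w,s_{w'})\Big)\prod_{w\text{ inner}}ds_w.$$
Restricting each inner variable to distance at most $1$ from its chosen value shows that $\exp(-3\sum_a\ell_a)\le C\,\Theta_\tau(s)$. Hence $\Xi\le C\sum_\tau\Theta_\tau$ everywhere. In the variables $\gamma_a$, the integral of $\Theta_\tau$ is a power of the integral (5), and so it is finite. ∎

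### 2.3 Completion of the Proof

*Proof of Theorem 2.1.* Write $h\in U$ as $h_v=\lambda_vs_v$, with $\lambda_v\in\mathbb C^\times$, $s_v\in G$, $\lambda_r=1$ and $s_r=1$. Define
$$F(h)=f(s)\prod_v\lambda_v^{N(\delta v)-4}.$$
By the parity assumption, this does not depend on the signs of the pairs $(\lambda_v,s_v)$. So $F$ is holomorphic on $U$.

Put $t_v=\log|\lambda_v|^2$. Lebesgue measure on $\mathrm{GL}(2,\mathbb C)$ is $|\lambda|^8$ times Haar measure, and
$$\det(P_e^*P_e)=2|\lambda_u\lambda_v|^2\big(\cosh(t_u-t_v)+\cosh d(s_u,s_v)\big).$$
All powers of $|\lambda_v|$ in (1) cancel. Up to a constant, that integral is
$$\int|f(s)|^2\prod_{e=uv}\big(\cosh(t_u-t_v)+\cosh d(s_u,s_v)\big)^{-N_e}\,dt\,ds.$$

For $b\ge0$ we have $\cosh a+\cosh b\ge\frac12e^{\varepsilon|a|+(1-\varepsilon)b}$. The integral is therefore at most a constant times
$$\int\exp\Big(-\varepsilon\sum_{e=uv}N_e|t_u-t_v|\Big)dt\ \cdot\int\Xi(s)\,ds.$$
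The first factor is finite because $t_r=0$ and the edges with $N_e>0$ connect $\mathcal V$. The second is finite by Lemma 2.4.

Apply Proposition 2.2 and restrict to $h=g\in G^{\mathcal V}$ with $g_r=1$. The six minors of $P_e(g)$ are $1$, $1$ and, up to sign, the four entries of $x_e$. Thus $f$ is a polynomial of degree at most $N_e$ in each $x_e$. Right invariance removes the restriction $g_r=1$, and Lemma 1.3 gives $f\in S(N)$. ∎

*Proof of Theorem 1.* The first inclusion follows from Lemma 1.2 and Theorem 2.1.

For the second, a diagram depends on the legs at $A$ through an equivariant map to $\bigotimes_{e\in\delta A}V_{k_e}$. This representation has no spin above $K(\delta A)$.

For the third, let $H(N)$ be the space of $f\in R$ with the parity of $N$ and with $\deg_Af\le N(\delta A)$ for all cuts. By Lemma 1.2, it suffices to show that $H(N)\subseteq S(N+2)$. We use induction on $|E|$. If $\Gamma$ has no bridge, every cut has at least two edges, and Theorem 2.1 applies to $N+2$.

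Otherwise, let $e=uv$ be a bridge with sides $\Gamma_1\ni u$ and $\Gamma_2\ni v$. Use as free coordinates the matrices $g_wg_u^{-1}$ for $w\in\Gamma_1\setminus u$, the matrix $x_e$, and the matrices $g_wg_v^{-1}$ for $w\in\Gamma_2\setminus v$. Then $R=R_1\otimes\mathbb C[G]\otimes R_2$, where subscripts refer to the two sides.

The degree and parity conditions for subsets of $\Gamma_1\setminus u$ concern only the first factor. They define $H_1(N)$ there, since right invariance supplies the conditions involving $u$. The same holds for $\Gamma_2$. The degree and parity conditions for the whole of $\Gamma_1$ confine the middle factor to $\mathcal P_{N_e}$. By induction,
$$H(N)\subseteq H_1(N)\otimes\mathcal P_{N_e}\otimes H_2(N)\subseteq S_1(N+2)\otimes\mathcal P_{N_e+2}\otimes S_2(N+2)=S(N+2).\qquad∎$$

## 3 Sharpness and Planar Templates

The example below comes from the known fact that three cross-ratios can determine six points on the projective line only up to a twofold ambiguity. See [19] for such cross-ratio degrees.

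*Proof of Theorem 2(a).* Take six vertices $1,\dots,6$, each with a leg of spin $2K$. For each of the sets
$$Q=\{1,2,3,4\},\quad\{3,4,5,6\},\quad\{5,6,1,2\},$$
add a square and join its four corners to the four vertices of $Q$, one each. This template is trivalent.

The leg at vertex $i$ forces both edges there to have spin $K$, and the CG product is then multiplication of polynomials in $z_i$. So every diagram is a product of three invariants, each of degree $2K$ in each of the four spinors of one set $Q$.

For $Q=\{1,2,3,4\}$, such an invariant is a polynomial in $[12][34]$, $[13][24]$ and $[14][23]$, because opposite edges of a regular multigraph on four vertices have equal multiplicity. It is therefore fixed by the permutation $(12)(34)$. The same applies to the other two sets, so every diagram is fixed by $\pi=(12)(34)(56)$.

Regard $z_1z_2$, $z_3z_4$ and $z_5z_6$ as vectors in the three-dimensional space $\mathrm{Sym}^2\mathbb C^2$, and set
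$$\psi=\det(z_1z_2,\,z_3z_4,\,z_5z_6)\,\big([12][34][56]\big)^{4K-1}.$$
This is a nonzero element of $\mathcal I$ that changes sign under $\pi$. Hence it is not in the span.

It remains to check the cuts. Let $B$ be the set of legs at a cut $A$. By complementation, assume $|B|\le3$. If $B$ splits $p$ of the pairs $12,34,56$, then
$$\operatorname{spin}_A\psi\le\tfrac12\big(|B|+(4K-1)p\big).$$
In a square with its four attached edges, no single edge separates two vertices of $Q$ from the other two. Hence
$$|\delta A|\ge\sum_Q\min(|Q\cap B|,|Q\setminus B|).$$
The case $B=\varnothing$ is trivial. Up to symmetry, the other cases are as follows.

| Legs of $B$ in the three pairs | 1,0,0 | 2,0,0 | 1,1,0 | 2,1,0 | 1,1,1 |
|---|---|---|---|---|---|
| Upper bound on $\operatorname{spin}_A\psi$ | $2K$ | $1$ | $4K$ | $2K+1$ | $6K$ |
| Lower bound on $K(\delta A)$ | $2K$ | $4K$ | $4K$ | $4K$ | $6K$ |

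Thus $\psi\in\operatorname{Cut}_0(\Gamma,K)$. ∎

*Proof of Theorem 2(b).* Let $B$ be a set of consecutive legs. A non-crossing state with $2t$ bonds leaving $B$ splits into two halves with $2t$ free ends each. By the basis theorem [10], applied with an extra leg of spin $t$, the possible halves count the copies of $V_t$ on each side. By dimension, the non-crossing states with at most $2t$ bonds leaving $B$ form a basis of the forms whose spin across $B$ is at most $t$.

Expand $\psi\in\operatorname{Cut}_0(\Gamma,K)$ in the non-crossing basis, and let $[D]$ occur. Then at most $N(\delta A)$ bonds of $D$ cross $A$ whenever the legs at $A$ are consecutive. By planarity, this covers all cuts with both sides connected. Every $\delta A$ is a disjoint union of the edge sets of such cuts, so the inequality holds for all $A$.

The Okamura–Seymour theorem [11] states that demands with endpoints on the outer face of a planar graph can be routed integrally if they satisfy this cut condition and capacity plus demand is even at every vertex. Thus $D$ can be routed with at most $N_e$ paths on each edge $e$.

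For $a=\bigotimes_iz_i^{2j_i}$, the function $f_{[D],a}$ is a product of factors $\det(z_i,\,g_{v(i)}g_{v(k)}^{-1}z_k)$. Expand each $g_{v(i)}g_{v(k)}^{-1}$ as a product of matrices $x_e^{\pm1}$ along its path. The result has degree at most $N_e$ in $x_e$. Such tensors $a$ span $\bigotimes_iV_{j_i}$, so Lemmas 1.3 and 1.2 give $[D]\in\operatorname{Span}(\Gamma,K)$. ∎

## 4 Proofs of the Corollaries

*Proof of Corollary 3.* The spins in the tensor product of the legs at $A$ form an interval of integers with maximum $j(A)$. Since $\mathcal I\ne0$, the intervals for $A$ and its complement meet. The smaller maximum therefore belongs to both, and
$$\max_{\psi\in\mathcal I}\operatorname{spin}_A\psi=\min\{j(A),j(\mathcal V\setminus A)\}.$$
So $\operatorname{Cut}_0(\Gamma,K)=\mathcal I$ exactly when $K\ge\rho$. Apply Theorem 1. ∎

For planar templates, Theorem 2(b) gives $K^*=\lceil\rho\rceil$. This yields the entry for the ring in Table 1.

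*Proof of Corollary 4(a).* By adding legs of spin zero, we may assume that $n$ is large. Friedman's theorem [20] provides a $100$-regular graph on $n$ vertices whose nontrivial adjacency eigenvalues have absolute value at most $20$. Replace each vertex by a ring of $101$ vertices, which receive its $100$ edges and one leg. The result is trivalent.

Given a cut $A$, suppose that $a$ rings lie inside it, $c$ lie outside it, and $s$ are split. By complementation, assume $a\le c$. Let $q$ be the number of edges between the inside rings and the outside rings. Then $|\delta A|\ge2s+q$, and $A$ carries at most $a+s$ legs.

We claim that $s+q>a$. This is clear if $s>a$. Otherwise $a\ge1$, $c\ge n/3$ and $n-c\le2a$. The expander mixing lemma then gives
$$q\ \ge\ \frac{100ac}{n}-20\sqrt{ac\Big(1-\frac an\Big)\Big(1-\frac cn\Big)}\ \ge\ \Big(\frac{100}3-20\sqrt2\Big)a\ >\ a.$$

Thus $|\delta A|\ge a+s+1$. For $K=\max(L,2)$ and every $\psi\in\mathcal I$,
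$$K|\delta A|\ge L(a+s)+2\ge\operatorname{spin}_A\psi+2.$$
Hence $\mathcal I=\operatorname{Cut}_2(\Gamma,K)$, and Theorem 1 applies. ∎

*Proof of Corollary 4(b).* The cut consisting of one vertex that carries a leg gives $\rho\ge L/2$. A spanning tree, together with the legs, has maximum degree three. So one of its edges leaves at least $n/3$ legs on each side. This edge is not a leg, since $n\ge4$. The corresponding cut of $\Gamma$ has at most $b+1$ edges, so $\rho\ge nL/(3(b+1))$. Corollary 3 gives the lower bound.

For the upper bound, choose an absolute constant $C$ such that the template of part (a) with $q$ legs has at most $Cq$ loops. If $b<C$, use a tree with cutoff $nL$.

Otherwise, put $q=\min(n,\lfloor b/C\rfloor)$ and divide the legs into $q$ groups of size at most $\lceil n/q\rceil$. Fuse each group along a tree into one line, whose spin is at most $L\lceil n/q\rceil$. Every element of $\mathcal I$ is a sum of invariants of these $q$ lines composed with labelled trees. Attaching the lines to the template of part (a) therefore spans $\mathcal I$ at cutoff $\max(2,L\lceil n/q\rceil)$, which is $O(L+nL/(b+1))$. ∎

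*Proof of Corollary 5.* Give each vertex $v$ a leg of spin $\frac12\deg_Dv$, and put $K=N/2$. Each bond crossing $A$ contributes at most $\frac12$ to $\operatorname{spin}_A[D]$, and the other bonds contribute nothing. Hence
$$[D]\in\operatorname{Cut}_0(\Gamma,K)\subseteq\operatorname{Span}(\Gamma,K+1).$$

In each diagram, replace an edge of spin $k_e$ by $2k_e\le N_e+2$ symmetrized strands of spin $\frac12$. By the first fundamental theorem, each vertex tensor is a linear combination of pairings of strands. In every resulting term, closed strands contribute constants and open strands contribute brackets. The term is therefore a multiple of a state $[D']$, and its open strands route $D'$ within the stated capacities. ∎
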